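\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nys}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{Diminishing Returns of the Nystr\"om Error:\\
A Short Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K=(L+\gamma I)^{-1}$, with $L$ symmetric diagonally dominant and
$\gamma>0$. Colbrook proved that the nuclear-norm error of column-selected
Nystr\"om approximation to $K$ has diminishing returns when $L$ is an
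$M$-matrix, that the property can fail otherwise, and that the smallest
failures have order three, or order four over a nonempty base set. We derive
the whole theorem from one identity. Up to a positive factor, a second
difference of the error is one residual entry times a sum of two inner products
of residual columns. For an $M$-matrix these columns are nonnegative. When only
two indices are unselected, the product is a positive multiple of a square. For
Colbrook's one-parameter family, each of the two factors supplies one endpoint
of the failure interval. The proof uses no series, derivatives, or limits, and
it evaluates no inverse trace of any example.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Nystr\"om approximation of a positive definite matrix
$K\in\R^{n\times n}$ from the columns indexed by
$S\subseteq[n]:=\{1,\ldots,n\}$ is
\begin{equation}
  \Nys_S(K)=K_{:,S}K_{S,S}^{-1}K_{S,:},\qquad \Nys_\emptyset(K)=0.
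  \label{eq:nystrom}
\end{equation}
We are concerned with its error in the nuclear norm,
\begin{equation}
  \E(S)=\|K-\Nys_S(K)\|_*,
  \qquad\text{where}\quad K=M^{-1},\quad M=L+\gamma I,\quad\gamma>0.
  \label{eq:error}
\end{equation}
A symmetric matrix $L$ is \emph{SDD} if $l_{ii}\geq\sum_{j\neq i}|l_{ij}|$ for
all $i$, and \emph{strictly SDD} if all these inequalities are strict. It is
\emph{SDDM} if it is SDD and has no positive off-diagonal entry. It has
\emph{complete support} if no off-diagonal entry is zero.

For a base set $A\subseteq[n]$ and distinct indices $i,j\notin A$, write
$$
  \Delta_\E(A;i,j)
  =\E(A)-\E(A\cup\{i\})-\E(A\cup\{j\})+\E(A\cup\{i,j\}).
$$
The error has \emph{diminishing returns}, or is \emph{supermodular}, if
\begin{equation}
  \Delta_\E(A;i,j)\geq0
  \label{eq:desired}
\end{equation}
for all such $A,i,j$. Whether this holds for positive definite SDDM and SDD
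matrices was Problem~4.6 of the Simons workshop report \cite{Amsel}. Colbrook
gave the following answer.

\begin{theorem}[{Colbrook \cite[Theorem~1.1]{Colbrook}}]
\label{thm:main}
Let $\E$ be given by \eqref{eq:error}, with $L$ symmetric positive definite.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item When $L$ is SDDM, \eqref{eq:desired} holds for all $A,i,j$.
  \item When $L$ is only SDD, \eqref{eq:desired} may fail. Specifically, if
  $(1+\sqrt5)/2<t<1+\sqrt2$, then
  \begin{equation}
    L(t)=\begin{bmatrix}t+1&1&-t\\1&t+1&-t\\-t&-t&2t\end{bmatrix}
    \label{eq:family}
  \end{equation}
  is positive definite and SDD, and $\gamma=1$ gives
  $\Delta_\E(\emptyset;1,2)<0$. There are also strictly SDD counterexamples.
  \item The least order of an SDD counterexample is three. The least order of
  one with $A\neq\emptyset$ is four, and this is attained by a strictly SDD
  matrix with complete support.
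\end{enumerate}
\end{theorem}

Our contribution is a simpler proof. Everything is read from the formula
$$
  \Delta_\E(A;i,j)=\frac{p_j\,\bigl(p^\T q'+q^\T p'\bigr)}{q_j\,p'_i}.
$$
Here $p$ and $q$ are columns $i$ and $j$ of the residual $K-\Nys_A(K)$, and
$p'$ and $q'$ are what each column becomes once the other has been selected.

Part~(a) has several earlier proofs. Mahalanabis and \v{S}tefankovi\v{c}
\cite{MS} recombine electrical flows. Friedland and Gaubert
\cite[Theorem~3]{FG} use a power series with nonnegative terms, as does the
closed-walk proof in \cite{Colbrook}. Ma, Garnett, and Schneider \cite{MGS}
compare two block inverses entry by entry, and Atamt\"urk and G\'omez
\cite[proof of Proposition~3]{AG} obtain an entrywise form of the result. For
parts (b) and (c), the argument in \cite{Colbrook} computes the inverse traces
of the family and factors the quintic numerator of their alternating sum. It
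then treats a strictly SDD example, a $2\times2$ identity, and a $4\times4$
example separately. Another strictly SDD counterexample is given by Sra
\cite[Theorem~A.12]{Sra}.

Two earlier calculations are closest to ours, and both concern noisy
observations. Chen and Wei \cite[proof of Theorem~3]{CW} use rank-one updates
to write a difference of marginal gains as a sum of inner products of
nonnegative vectors. Our formula is a noiseless and symmetrised form of their
calculation. Jain, Seth, and Tomar \cite[(3.1) and (3.5)]{JST} use the
infinitesimal analogue $\partial_i\partial_j\tr C=2C_{ij}(C^2)_{ij}$, where
$C=(M+\operatorname{diag}d)^{-1}$, and reach part~(a) by integrating and
letting the noise vanish. For counterexamples they use a Schur-complement
formula extending \cite[Proposition~5.1]{Colbrook}. The point of the present
note is that a single factored formula, with a one-line derivation, gives the
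positive result, the exact failure interval, and the minimal dimensions.

Section~\ref{sec:identity} proves the formula. Sections~\ref{sec:positive},
\ref{sec:family}, and \ref{sec:minimal} apply it to $M$-matrices, to the family
\eqref{eq:family}, and to the minimal and strictly SDD counterexamples. No
result from the papers above is assumed.

\section{Residual columns and the four-point identity}
\label{sec:identity}

In this section $M$ is any symmetric positive definite matrix and $K=M^{-1}$.
We write $R_S=K-\Nys_S(K)$ for the residual, $M[T]$ for a principal submatrix,
$e_k$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. We begin
with the classical description of $R_S$ and the usual Cholesky step; both
appear, for instance, in \cite{MGS,MS}.

\begin{lemma}[Residuals]
\label{lem:residual}
Let $S\subseteq[n]$ and $T=S^{\mathsf c}$. Then $R_S$ is $M[T]^{-1}$ padded
with zeros, and $\E(S)=\tr(M[T]^{-1})$. If $k\in T$ and $x=R_Se_k$, then
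$x_k>0$ and
\begin{equation}
  R_{S\cup\{k\}}=R_S-\frac{xx^\T}{x_k},
  \qquad
  \E(S)-\E(S\cup\{k\})=\frac{\|x\|^2}{x_k}.
  \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:nystrom}, the symmetric matrix $R_S$ vanishes in the rows and
columns indexed by $S$. Since $MK_{:,S}=I_{:,S}$, the matrix $M\Nys_S(K)$
vanishes in the rows indexed by $T$. Hence $M[T]R_S[T]=(MR_S)[T]=I$, which is
the first claim. It follows that $x_k>0$ and that $R_S$ is positive
semidefinite, so $\E(S)=\tr R_S$. Applying the first claim to the matrix $M[T]$
and the selected set $\{k\}$ shows that $R_S-xx^\T/x_k$ is
$M[T\setminus\{k\}]^{-1}$ padded with zeros, that is, $R_{S\cup\{k\}}$. Now
take traces.
\end{proof}

\begin{theorem}[Four-point identity]
\label{thm:identity}
For distinct $i,j\notin A$, let
$$
  p=R_Ae_i,\qquad q=R_Ae_j,\qquad
  p'=R_{A\cup\{j\}}e_i,\qquad q'=R_{A\cup\{i\}}e_j.
$$
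Then $p_i,q_j,p'_i,q'_j>0$, $p_j=q_i$, and
\begin{equation}
  \Delta_\E(A;i,j)=\frac{p_j\,\bigl(p^\T q'+q^\T p'\bigr)}{q_j\,p'_i}.
  \label{eq:identity}
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:residual} gives the positivity, and $p_j=q_i$ because $R_A$ is
symmetric. Put $\alpha=p_j/p_i$ and $\beta=p_j/q_j$. By \eqref{eq:step},
$$
  q'=q-\alpha p,\qquad p'=p-\beta q,\qquad p'_i=(1-\alpha\beta)p_i,\qquad
  \Delta_\E(A;i,j)=\frac{\|p\|^2}{p_i}-\frac{\|p'\|^2}{p'_i}.
$$
Therefore
\begin{align*}
  p'_i\,\Delta_\E(A;i,j)
  &=(1-\alpha\beta)\|p\|^2-\|p-\beta q\|^2\\
  &=\beta\bigl(2p^\T q-\alpha\|p\|^2-\beta\|q\|^2\bigr)
  =\beta\bigl(p^\T q'+q^\T p'\bigr).\qedhere
\end{align*}
\end{proof}

\section{$M$-matrices}
\label{sec:positive}

By \eqref{eq:identity}, the inequality \eqref{eq:desired} holds whenever the
residual columns are entrywise nonnegative. For $M$-matrices this is the
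discrete maximum principle, and we include its standard proof.

\begin{theorem}[Nonpositive off-diagonal entries]
\label{thm:stieltjes}
If $M$ is symmetric positive definite and $m_{kl}\leq0$ for $k\neq l$, then
\eqref{eq:desired} holds for all $A,i,j$.
\end{theorem}

\begin{proof}
It suffices to show that $x=R_Se_k$ is nonnegative for $k\notin S$. Split
$x=u-v$ into nonnegative vectors with disjoint supports, so that
$v^\T Mu\leq0$. By Lemma~\ref{lem:residual}, $v$ vanishes on $S$ and $Mx$
agrees with $e_k$ off $S$, so $v^\T Mx=v_k\geq0$. Thus
$v^\T Mv=v^\T Mu-v^\T Mx\leq0$, and $v=0$.
\end{proof}

Taking $M=L+\gamma I$ with $L$ SDDM proves Theorem~\ref{thm:main}(a).

\section{The SDD family}
\label{sec:family}

For the family \eqref{eq:family}, a symmetry makes the two inner products in
\eqref{eq:identity} equal. Only two signs remain to be found.

\begin{theorem}[Failure interval]
\label{thm:family}
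For every $t>0$, the matrix $L(t)$ is positive definite and SDD. At $\gamma=1$,
the difference $\Delta_\E(\emptyset;1,2)$ has the sign of
$$
  (t^2-2t-1)(t^2-t-1).
$$
It is therefore negative exactly when $(1+\sqrt5)/2<t<1+\sqrt2$.
\end{theorem}

\begin{proof}
Diagonal dominance holds with equality in each row. The form
$$
  x^\T L(t)x=(x_1+x_2)^2+t(x_1-x_3)^2+t(x_2-x_3)^2
$$
vanishes only at $x=0$, so $L(t)$ is positive definite. Apply
Theorem~\ref{thm:identity} with $A=\emptyset$, $i=1$, $j=2$ to
$$
  M=L(t)+I=\begin{bmatrix}t+2&1&-t\\1&t+2&-t\\-t&-t&2t+1\end{bmatrix}.
$$
Exchanging the first two coordinates preserves $M$ and exchanges $(p,q')$ with
$(q,p')$. Hence $q^\T p'=p^\T q'$, and $\Delta_\E(\emptyset;1,2)$ has the sign
of $p_2\cdot p^\T q'$. Cramer's rule for $M$ and for $M[\{2,3\}]$ gives
\begin{equation}
  (p_2,p_3)=\frac{(t^2-2t-1,\ t^2+t)}{\det M},
  \qquad
  q'=\frac{(0,\ 2t+1,\ t)^\T}{\det M[\{2,3\}]}.
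  \label{eq:columns}
\end{equation}
Both determinants are positive. So $p_2$ has the sign of $t^2-2t-1$, and
$p^\T q'$ has the sign of
$$
  (2t+1)(t^2-2t-1)+t(t^2+t)=(3t+1)(t^2-t-1).
$$
On $t>0$, the two quadratics change sign only at $1+\sqrt2$ and $(1+\sqrt5)/2$,
respectively, each from negative to positive.
\end{proof}

\section{Minimal dimensions and strict dominance}
\label{sec:minimal}

The lower bounds in part~(c) come from the case of \eqref{eq:identity} in which
each inner product has a single term.

\begin{proposition}[Two unselected indices]
\label{prop:two}
If $\Delta_\E(A;i,j)<0$, then $n\geq|A|+3$.
\end{proposition}

\begin{proof}
Otherwise $A^{\mathsf c}=\{i,j\}$, so $p'=p'_ie_i$ and $q'=q'_je_j$ by
Lemma~\ref{lem:residual}. The numerator of \eqref{eq:identity} is then
$p_j^2(q'_j+p'_i)\geq0$.
\end{proof}

The remaining examples need no new calculation. Following the construction in
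\cite[Section~6]{Colbrook}, we let a multiple of $L(t)+I$ appear as a principal
block. The same step also gives strict dominance in order three.

\begin{proposition}[Strictly SDD counterexamples]
\label{prop:strict}
Let $(1+\sqrt5)/2<t<1+\sqrt2$ and $\gamma=1$, and put
$$
  L_3=3L(t)+2I,\qquad
  L_4=\begin{bmatrix}L_3&-\one\\-\one^\T&4\end{bmatrix},
  \qquad \one=(1,1,1)^\T.
$$
Both matrices are positive definite and strictly SDD, with complete support.
Moreover, $\Delta_\E(\emptyset;1,2)<0$ for $L_3$, and $\Delta_\E(\{4\};1,2)<0$
for $L_4$.
\end{proposition}

\begin{proof}
The dominance margin is $2$ in each row of $L_3$ and $1$ in each row of $L_4$,
so both are positive definite by Gershgorin's theorem. No entry is zero. By
Lemma~\ref{lem:residual}, $\Delta_\E(A;1,2)$ depends only on
$M[A^{\mathsf c}]$ and is homogeneous of degree $-1$ in it. In both cases
$M[A^{\mathsf c}]=3(L(t)+I)$, so the difference is one third of the negative
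difference in Theorem~\ref{thm:family}.
\end{proof}

Theorem~\ref{thm:family} and the matrix $L_3$ prove
Theorem~\ref{thm:main}(b). By Proposition~\ref{prop:two}, a counterexample has
$n\geq3$, and has $n\geq4$ if $A\neq\emptyset$. The matrices $L_3$ and $L_4$
attain these bounds. This proves part~(c) and completes the proof of
Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:discussion}

The identity \eqref{eq:identity} says that diminishing returns fails exactly
when the residual entry $p_j$ and the overlap $p^\T q'+q^\T p'$ have opposite
signs. For an $M$-matrix neither can be negative. With two unselected indices,
one is a positive multiple of the other. In the family \eqref{eq:family}, the
overlap turns positive at $t=(1+\sqrt5)/2$, while $p_2=K_{12}$ stays negative
until $t=1+\sqrt2$. The failure interval is the gap between these two sign
changes. As a check, at $t=2$ we have $p=(16,-1,6)^\T/51$ and
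$q'=(0,5,2)^\T/16$, and \eqref{eq:identity} returns the value $-7/2040$ found
in \cite{Colbrook}.

\begin{remark}
Although Theorem~\ref{thm:main} does not require it, the identity also shows
that the family is supermodular for all other $t>0$, as in
\cite[Theorem~4.2]{Colbrook}. By symmetry and Proposition~\ref{prop:two}, only
$\Delta_\E(\emptyset;1,3)$ remains to be checked. For this pair, $p$ is as in
\eqref{eq:columns} and $q_1=q_2=p_3>0$. The vectors $p'$ and $q'$ are positive
multiples of $(t+2,-1,0)^\T$ and $(0,t,t+2)^\T$. Thus $q^\T p'$ and $p^\T q'$
are positive multiples of $t+1$ and $t(2t^2+t+1)$, and the difference is
positive.
\end{remark}

The two further questions raised in \cite{Colbrook}, on signed supports and on
submodularity ratios, are answered in \cite{JST}.

\medskip
\noindent\textbf{AI declaration.} This note, including its proofs, was written
by an AI system.

\end{document}
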